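\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Deterministic, Linear Time Algorithms for Isotonic Regression under Absolute, Quantile and Huber Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the weighted $L_1$ isotonic regression of $N$ ordered samples can be computed deterministically in $O(N)$ time. The same bound holds for all convex piecewise quadratic losses, including the quantile and Huber losses. The best published bounds are $O(N\log\log N)$ for piecewise linear losses and $O(N\log N)$ for piecewise quadratic ones. We first find a single stair of the optimal fit in linear time, by joining groups of samples according to the signs of their derivatives at a common point. We then prove that, for any Lipschitz convex losses, the whole staircase can be assembled from such queries on intervals of total length $O(N)$. We extend the linear bound to total variation denoising on a chain. Finally, we show that unimodal $L_1$ regression needs $\Omega(N\log N)$ operations, so it is strictly harder than the isotonic problem.
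\end{abstract}

\section{Introduction}

\subsection{Robust Isotonic Regression}
Isotonic regression fits a nondecreasing sequence to ordered data \cite{ayer,robertson}. Under the square error, pooling adjacent violators solves the problem in linear time \cite{grotzinger}, because the mean of two pooled groups follows from their means and weights. Many applications need other losses. The absolute and Huber losses resist outliers, and the quantile loss yields monotone quantile curves. Timing a fixed job sequence under earliness and tardiness penalties is also an $L_1$ isotonic regression \cite{garey}. Pooling remains correct for these losses \cite{best}, but the median of a union cannot be read off from the medians of its parts. Whether this forces a superlinear running time has remained open, even for the weighted absolute loss.

\subsection{Priority Queues}
One family of methods keeps the breakpoints of the losses in a heap or a search tree and takes $O(N\log N)$ time \cite{stout08,rote}. The same bound is available with total variation penalties \cite{dumbgen,hochbaumlu} and for piecewise quadratic losses \cite{kpr}. Methods that compute the solution of every prefix cannot do better, since these solutions can be used to sort \cite{stout08,kpr}.

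Recently, Berendsohn, Gorbachev and Kozma \cite{sync} showed how to find the final contents of a heap in linear time when the sequence of operations is given in advance. For the absolute loss with unit weights, the dynamic program of \cite{rote} is such a sequence, so their theorem gives the optimal loss in that case. With general weights, the number of deletions in a step depends on which items are deleted, and the sequence is not known in advance.

\subsection{Thresholding}
A second family evaluates all derivatives at one point, which reveals the samples whose fitted values exceed that point \cite{hochbaum,ahuja,stout13}. Recursing on both sides takes $O(N\log N)$ time for the absolute loss. Kolmogorov, Pock and Rol\'inek \cite{kpr} reduced this to $O(N\log\log N)$ for piecewise linear losses on a chain, which is the best published bound that we know of.

Our starting point is the anytime algorithm of Gokcesu and Gokcesu \cite{gokcesu}, a close relative of the scaling algorithm of Ahuja and Orlin \cite{ahuja}. It keeps only a bracket on the minimizer of each group, and it joins two adjacent groups when their derivatives at a common point have conflicting signs. Groups are therefore pooled without being minimized. For strictly convex losses, it reaches precision $\delta$ in $O(N\log(1/\delta))$ time. Exact solutions for losses such as the absolute loss are not considered there.

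\subsection{Contributions and Organization}
We settle the complexity of the problem by giving a deterministic linear time algorithm. The main new ingredient is a sweep that deliberately leaves parts of the input unsolved. Whenever it pays for a long stair, it skips over equally many new samples. The skipped samples bound the running time, and the long stairs guarantee that a third of the input is solved.

In Section~\ref{sec:stair}, we collect the properties of the optimal staircase. In Section~\ref{sec:query}, we combine the joining rule of \cite{gokcesu} with prune and search \cite{megiddo} to find one stair exactly. In Section~\ref{sec:sweep}, we present the sweep and the main theorem. In Section~\ref{sec:tv}, we extend it to total variation penalties. In Section~\ref{sec:lower}, we prove the lower bound for unimodal regression. Section~\ref{sec:conc} concludes.

\section{The Least Optimal Fit is a Staircase Whose Stairs Only Merge}\label{sec:stair}
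The facts in this section are standard in substance \cite{best,hochbaum}. We prove them because our losses are not strictly convex, and the algorithms need a consistent treatment of ties.

\subsection{Problem Definition}
We write $[u,v]$ for the index interval $\{u,\ldots,v\}$ and $|I|$ for the length of an interval $I$. The samples are given in the order of their covariates.

\begin{definition}\label{def:iso}
For convex Lipschitz losses $l_1,\ldots,l_N$ on the unit interval, the isotonic regression problem is
\begin{align*}
\argmin_{0\le z_1\le\cdots\le z_N\le1}\ \sum_{n=1}^N l_n(z_n).
\end{align*}
\end{definition}

Any other compact range can be rescaled to this one. If the range is the real line and each $l_n$ has a minimizer $y_n$, we may restrict the fit to lie between $\min_n y_n$ and $\max_n y_n$, since clipping increases no loss.

\begin{assumption}\label{ass:pq}
Each loss is piecewise quadratic, with $O(1)$ explicitly given pieces. Linear pieces are allowed. Arithmetic operations and comparisons take unit time.
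\end{assumption}

This covers the weighted absolute loss $w_n|z-y_n|$, as well as the weighted quantile, expectile, hinge and Huber losses.

\subsection{Cuts and Stairs}
Let $d_n(t)$ be the right derivative of $l_n$ for $0\le t<1$. It is nondecreasing and right continuous. For $I=[u,v]$, the \emph{cut} $c_I(t)$ is the largest $k\in[u-1,v]$ that maximizes $\sum_{n=u}^k d_n(t)$.

\begin{lemma}\label{lem:cut}
The problem restricted to the samples in $I$ has a coordinatewise least minimizer $z^I$, and for $0\le t<1$,
\begin{align}
z^I_n>t\iff n>c_I(t).\label{eq:cut}
\end{align}
\begin{proof}
For $k<k'$, the sum $\sum_{n=k+1}^{k'}d_n(t)$ is nondecreasing in $t$, so $c_I$ is nondecreasing. The indices beyond $c_I(t)$ are strictly worse than $c_I(t)$, and they remain so slightly to the right of $t$. Hence $c_I$ is right continuous, and \eqref{eq:cut} defines a nondecreasing sequence $z^I$. Every feasible $z$ satisfies
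\begin{align}
\sum_{n\in I}l_n(z_n)=\sum_{n\in I}l_n(0)+\int_0^1\sum_{n\in I:\,z_n>t}d_n(t)\,dt.\label{eq:layer}
\end{align}
The inner sum runs over a suffix of $I$. For $z^I$, this is the shortest minimizing suffix at every $t$, so $z^I$ is optimal. Any other minimizer uses a minimizing suffix at almost every $t$, so it is at least $z^I$.
\end{proof}
\end{lemma}

A \emph{stair of $I$} is a maximal interval on which $z^I$ is constant.

\begin{lemma}\label{lem:stairs}
Let $J\subseteq I$ be intervals.
\begin{enumerate}
\item[(a)] If $J$ is a union of stairs of $I$, then $z^J$ is the restriction of $z^I$ to $J$.
\item[(b)] Every stair of $J$ lies in a stair of $I$.
\item[(c)] A stair of $I$ that lies in $J$ is a stair of $J$, with the same value.
\item[(d)] If $I$ consists of $J$ followed by $J'$, and the last value of $z^J$ is less than the first value of $z^{J'}$, then $z^I$ is the concatenation of $z^J$ and $z^{J'}$.
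\end{enumerate}
\begin{proof}
(a) The constraints between $J$ and the rest of $I$ are slack. We can thus move the restriction of $z^I$ slightly toward $z^J$ and stay feasible. By convexity, this would reduce the loss unless the restriction is optimal for $J$. So the restriction is optimal and at least $z^J$. The move then preserves optimality, and equality follows because $z^I$ is the least minimizer.

(b) Suppose $k,k+1\in J$ and $t=z^I_k<z^I_{k+1}$. Then $c_I(t)=k$. This index remains the largest maximizer when the candidates are restricted to those of $J$. Hence $c_J(t)=k$ and $z^J_k<z^J_{k+1}$.

(c) Let $S$ be the stair. By (a), $z^S$ is constant. By (b), $S$ lies in a stair of $J$, which in turn lies in a stair of $I$. All three coincide, and the values agree by (a).

(d) The concatenation is the least minimizer when the constraint between $J$ and $J'$ is dropped, and it satisfies that constraint.
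\end{proof}
\end{lemma}

\section{Linear Time Algorithm to Find a Single Stair}\label{sec:query}
A \emph{stair query} receives an interval $I$ and an index $q\in I$. It returns the stair of $I$ that contains $q$, together with its value. Its role is similar to that of bridge finding for convex hulls \cite{ks}. We answer it by changing the anytime algorithm of \cite{gokcesu} in two ways: we follow only the bracket of $q$, and we probe at a median of candidate values instead of the midpoint.

We maintain bounds $B<A$ and an interval $K\ni q$, partitioned into consecutive groups, such that
\begin{align}
\begin{split}
&K=\{n\in I: B<z^I_n\le A\},\\
&z^I\text{ is constant on every group.}
\end{split}\label{eq:inv}
\end{align}
For a group $G$, let $D_G=\sum_{n\in G}d_n$. The group stores the affine function that equals $D_G$ just to the right of $B$. It also stores an unsorted linked list of the breakpoints of its losses inside $(B,A)$, each with the change it makes to that function. Two groups can then be joined in $O(1)$ time.

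A group with an empty list is \emph{idle} if $D_G<0$ throughout $(B,A)$ or $D_G\ge0$ throughout $(B,A)$. If a group has an empty list and is not idle, $D_G$ has a unique root in $(B,A)$. These roots and all listed breakpoints, counted with multiplicity, are the \emph{keys}. The query has the following steps.

\begin{enumerate}
\item Compute $c_I(0)$. IF $q\le c_I(0)$, return $\{n\in I:n\le c_I(0)\}$ with value $0$. ELSE set $B=0$, $A=1$ and $K=\{n\in I:n>c_I(0)\}$, with one group per sample.
\item WHILE an idle group with $D_G<0$ has a right neighbor, or an idle group with $D_G\ge0$ has a left neighbor, join it with that neighbor.\label{q:idle}
\item IF there is no key, return $K$ with value $A$.\label{q:stop}
\item Let $t$ be a median of the keys, and evaluate every $D_G(t)$. WHILE a group $G$ and its right neighbor $G'$ satisfy $D_G(t)<0\le D_{G'}(t)$, join them.\label{q:join}
\item IF the group of $q$ has $D_G(t)\ge0$, set $A=t$ and delete the groups with $D_G(t)<0$. ELSE set $B=t$ and delete the groups with $D_G(t)\ge0$. Update the stored functions and lists, and go to Step~\ref{q:idle}.\label{q:cut}
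\end{enumerate}

\begin{proposition}\label{prop:query}
Under Assumption~\ref{ass:pq}, these steps answer a stair query in $O(|I|)$ time.
\begin{proof}
Step 1 establishes \eqref{eq:inv}. Suppose $z^I$ jumps between a group $G$ and its right neighbor $G'$, and let $t'$ be its value on $G$. Then $B<t'<A$, and $c_I(t')$ is the last index of $G$. Hence
\begin{align*}
D_G(t')\ge0>D_{G'}(t').
\end{align*}
This is impossible for a pair joined in Step~\ref{q:idle}. It is also impossible for a pair joined in Step~\ref{q:join}, where it would require both $t'>t$ and $t'<t$. So the joins preserve \eqref{eq:inv}.

By \eqref{eq:inv}, the cut at any point of $(B,A)$ is a group boundary, possibly at an end of $K$. After Step~\ref{q:join}, the groups with $D_G(t)\ge0$ precede the others, so $c_I(t)$ lies at the sign change. Step~\ref{q:cut} therefore preserves \eqref{eq:inv}.

After Step~\ref{q:idle}, an idle group must be either the first group, with $D_G\ge0$, or the last group, with $D_G<0$. If there is no key, all groups are idle, so $c_I$ is constant on $(B,A)$. Then $z^I$ takes no value in $(B,A)$, and $K$ is the stair with value $A$.

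For the running time, consider a visit to Step~\ref{q:stop} with $k\ge1$ keys, $b$ listed breakpoints and $g$ groups. We have $b\le k$ and $g\le k+2$, so $\Psi=k+b+g\le5k$. The work until the next visit is $O(\Psi)$, using linear time selection \cite{blum} and a stack for each WHILE loop. At least $k/2$ keys leave the open bracket. A new key can only come from a group that was just formed by a join or just lost its last breakpoint. The number of new keys is thus at most the decrease in $b+g$. So $\Psi$ decreases by at least $k/2\ge\Psi/10$, and the total work is $O(|I|)$.
\end{proof}
\end{proposition}

\section{Linear Time Algorithm to Find the Whole Staircase}\label{sec:sweep}
Querying the middle sample and recursing on both sides costs $\Theta(N\log N)$ when the stairs are short. Adding one sample at a time to a stack of stairs, as in the online algorithm of \cite{gokcesu}, has the opposite weakness, since a long stair may be recomputed many times. We avoid both by adding the samples in batches, each as long as the stair just computed.

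\subsection{Sweep with Adaptive Batches}
After reading $p$ samples, we keep a partition of $[1,p]$ into \emph{segments} on a stack. Each segment is marked \emph{settled} or \emph{open}, and two properties hold.
\begin{itemize}
\item[(S1)] Every segment is a union of stairs of $[1,p]$ and stores the value of $z^{[1,p]}$ at its last index. A settled segment is a single stair.
\item[(S2)] An open segment that ends at $v$ has length at most $p-v$.
\end{itemize}
The stairs inside an open segment are unknown. Property (S2) ensures that a long open segment is examined again only when a stair of comparable length has reached it. The steps are the following.

\begin{enumerate}
\item Set $p=0$ and $\ell=1$, with an empty stack.
\item Set $q=p+1$ and $p'=\min(p+\ell,N)$. We call $[q,p']$ the \emph{batch} and $q$ its \emph{anchor}. Start with the window $W=[q,p']$.\label{s:batch}
\item Let $u$ be the first index of $W$, and find $z^W_u$ by a query. IF $u=1$ or the value stored at $u-1$ is less than $z^W_u$, go to Step~\ref{s:stair}. ELSE let $w=|W|$ and extend $W$ by the segment that ends at $u-1$. Keep adding preceding segments as long as the resulting length is at most $2w$. Repeat this step.\label{s:window}
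\item Query the stair $S=[a,e]$ of $W$ that contains $q$. Pop the segments that lie in $S$. If a segment contains both $a-1$ and $a$, shorten it to end at $a-1$, and recompute its stored value by a query on the shortened segment. Push $S$ as settled.\label{s:stair}
\item Set $J=[e+1,p']$. WHILE $J=[j,p']$ is not empty, do the following.\label{s:rest}
\begin{itemize}
\item Query the stair $S'$ of $J$ that contains $\lfloor(j+p')/2\rfloor$.
\item If a part of $J$ precedes $S'$, push it as open, and find its last value by a query on it.
\item Push $S'$ as settled, and replace $J$ by its part after $S'$.
\end{itemize}
\item Set $p=p'$ and $\ell=|S|$. IF $p<N$, go to Step~\ref{s:batch}.\label{s:next}
\item Output the values of the settled segments. Solve each open segment recursively, as a separate instance.\label{s:rec}
\end{enumerate}

We call Steps~\ref{s:batch}--\ref{s:next} a \emph{round}, and everything before Step~\ref{s:rec} the \emph{sweep}.

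\begin{example}
Take the absolute loss with the targets
\begin{align*}
9,8,7,2,1,3,11,10,12,13,14,15,16,17.
\end{align*}
The five batches have lengths $1,1,2,4,6$. Their stairs $S$ are $[1,1]$, $[1,2]$, $[1,4]$, $[1,6]$ and $[9,9]$, with values $9,8,7,3,12$. Step~\ref{s:rest} settles $[7,8]$ in the fourth round and the last three samples in the fifth. Only the segment $[10,11]$ is left for the recursion.
\end{example}

\subsection{Correctness and Complexity}
We charge $|I|$ for a query on $I$, and unit cost for every other operation.

\begin{lemma}\label{lem:correct}
In every round, $S$ is the stair of $[1,p']$ that contains $q$, and (S1) and (S2) are preserved.
\begin{proof}
By (S1) and Lemma~\ref{lem:stairs}(a), the value stored at $u-1$ is the last value of $z^{[1,u-1]}$. By parts (a) and (d), the test in Step~\ref{s:window} therefore succeeds if and only if $u$ begins a stair of $[1,p']$. The final window is thus a union of stairs of $[1,p']$, and (a) gives the claim about $S$.

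The stairs of $[1,p']$ before $S$ lie in $[1,p]$. By (c), they are stairs of $[1,p]$ with unchanged values. By (b), a settled segment that meets $S$ lies in $S$, so only an open segment can be shortened. The shortened segment and all intervals queried in Step~\ref{s:rest} are unions of stairs of $[1,p']$. By (a), the queries on them return stairs and values of $[1,p']$. This proves (S1).

Increasing $p$ or shortening a segment from the right preserves (S2). Consider an open segment $[j,v]$ created in Step~\ref{s:rest}, and let $h=\lfloor(j+p')/2\rfloor$. Since $v<h$, its length is at most $h-j\le p'-h\le p'-v$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:round}
A round costs $O(\ell+|S|)$, where $\ell$ is taken at the start of the round.
\begin{proof}
Suppose the test fails for $W=[u,p']$. Then $u-1$ and $u$ lie in one stair of $[1,p']$. If this stair did not contain $q$, it would be a stair of $[1,p]$ by Lemma~\ref{lem:stairs}(c). That contradicts (S1), because a segment ends at $u-1$. Hence $[u-1,q]\subseteq S$, and $w=|W|\le|S|+\ell$.

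Consider the segment that ends at $u-1$. If it is settled, it lies in $S$, and adding it leaves the window no longer than $|S|+\ell$. If it is open, its length is at most $p-u+1\le w$ by (S2). In both cases, the next window has length at most $2(|S|+\ell)$.

The window more than doubles over any two successive extensions, because the second one adds the segment that the first one refused. So Step~\ref{s:window} costs $O(\ell+|S|)$ in total. Step~\ref{s:stair} works inside the final window and has the same bound. In Step~\ref{s:rest}, the length of $J$ starts below $\ell$ and at least halves in each iteration, so the cost is $O(\ell)$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:third}
The sweep costs $O(N)$. At its end, the settled segments contain at least $N/3$ samples.
\begin{proof}
Let there be $R$ rounds, with parameters $\ell_i$, anchors $q_i$ and stairs $S_i$. We have $\ell_1=1$ and $\ell_{i+1}=|S_i|$. The batches partition $[1,N]$, and batch $i$ has length exactly $\ell_i$ for $i<R$. Since $\ell_R\le N$ and $|S_R|\le N$, we get $\sum_i(\ell_i+|S_i|)=O(N)$. Lemma~\ref{lem:round} gives the first claim. We also have
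\begin{align}
N\le\sum_{i=1}^R\ell_i=1+\sum_{i=1}^{R-1}|S_i|\le\sum_{i=1}^R|S_i|.\label{eq:cover}
\end{align}

A settled segment either stays on the stack or is absorbed entirely by a later settled segment. So each $S_i$ lies in a final settled segment, namely the one that contains $q_i$.

Fix a final settled segment $F$ that contains an anchor, and let its anchors be $q_j,\ldots,q_k$. For $j\le i\le k-2$, the number $|S_i|$ is the length of batch $i+1$. That batch is $[q_{i+1},q_{i+2}-1]$ and lies in $F$. These terms therefore sum to at most $|F|$. At most two terms remain, and each is at most $|F|$. Hence
\begin{align*}
\sum_{i=j}^k|S_i|\le3|F|.
\end{align*}
Summing over $F$ and using \eqref{eq:cover} proves the second claim.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:main}
The least minimizer for Definition~\ref{def:iso} can be found with stair queries of total length $O(N)$ and $O(N)$ further operations. Under Assumption~\ref{ass:pq}, it can be found deterministically in $O(N)$ time and space.
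\begin{proof}
By (S1) and Lemma~\ref{lem:stairs}(a), the recursive calls return the correct values on the open segments. By Lemma~\ref{lem:third}, the instances at recursion depth $i$ have total length at most $(2/3)^iN$, and their sweeps have a cost proportional to that length. The sum over all depths is $O(N)$. Proposition~\ref{prop:query} gives the second statement.
\end{proof}
\end{theorem}

\section{Extension to Total Variation Penalties}\label{sec:tv}
In this section, we replace the order constraints by penalties. The solution is no longer monotone, but we can split it into monotone pieces in linear time.

\subsection{Problem Definition}
\begin{definition}\label{def:tv}
For weights $\alpha_n,\beta_n\ge0$, the total variation problem is to minimize
\begin{align*}
\sum_{n=1}^Nl_n(z_n)+\sum_{n=1}^{N-1}\big[\alpha_n(z_{n+1}-z_n)_++\beta_n(z_n-z_{n+1})_+\big]
\end{align*}
subject to $0\le z_n\le1$, where $x_+=\max(x,0)$.
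\end{definition}

This includes the fused lasso, nearly isotonic regression \cite{tibshirani} and the generalized isotonic median regression of \cite{hochbaumlu}. Linear time is known for purely quadratic losses \cite{johnson,kpr}.

We use the usual messages for this problem \cite{johnson,kpr}. Let $\clip(x;L,U)=\min(\max(x,L),U)$, set $\lambda_1=\rho_N=0$, and define the following functions of $t$:
\begin{align*}
\lambda_{n+1}&=\clip(\lambda_n+d_n;-\beta_n,\alpha_n),\\
\rho_n&=\clip(\rho_{n+1}+d_{n+1};-\alpha_n,\beta_n),\\
\mu_n&=\lambda_n+d_n+\rho_n.
\end{align*}

\begin{lemma}\label{lem:msg}
Definition~\ref{def:tv} has a least minimizer $z$. For $0\le t<1$, we have $z_n>t$ if and only if $\mu_n(t)<0$.
\begin{proof}
For $X\subseteq[1,N]$, define $E_t(X)$ as follows. Start from $\sum_{n\in X}d_n(t)$. For each pair $n,n+1$, add $\alpha_n$ if only $n+1$ is in $X$, and add $\beta_n$ if only $n$ is in $X$. As in \eqref{eq:layer}, the objective equals a constant plus $\int_0^1E_t(\{n:z_n>t\})\,dt$.

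Eliminating the variables one at a time from both ends gives
\begin{align*}
\mu_n(t)=\min_{X\ni n}E_t(X)-\min_{X\not\ni n}E_t(X).
\end{align*}
Each elimination uses the identity $\min(x,\alpha)-\min(x+\beta,0)=\clip(x;-\beta,\alpha)$. Thus $\{n:\mu_n(t)<0\}$ is the intersection of all minimizers of $E_t$. It is itself a minimizer, because $E_t$ is submodular. Each $\mu_n$ is nondecreasing and right continuous, so these sets are the level sets $\{n:z_n>t\}$ of a vector $z$. This vector is optimal and least, as in Lemma~\ref{lem:cut}.
\end{proof}
\end{lemma}

Once a coordinate $z_s$ is known, we can \emph{pin} it by absorbing its two penalty terms into the neighboring losses. This splits the problem into independent instances. Their least minimizers are the restrictions of $z$, since any of their minimizers combine with $z_s$ into a global one. Each loss gains at most two breakpoints in total.

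\subsection{Finding a Single Coordinate}
The next proof uses the pairing technique of prune and search \cite{megiddo,fbs}.

\begin{proposition}\label{prop:tvquery}
Under Assumption~\ref{ass:pq}, any one coordinate $z_q$ can be found in $O(N)$ time.
\begin{proof}
If $\mu_q(0)\ge0$, then $z_q=0$. Otherwise, we maintain a bracket $B<z_q\le A$, starting from $B=0$ and $A=1$.

Each of $\lambda_q$ and $\rho_q$ is obtained by applying to $0$ a list of maps $x\mapsto\clip(x+D;L,U)$, where $D,L,U$ depend on $t$. A map $(D_1,L_1,U_1)$ followed by $(D_2,L_2,U_2)$ is a map of the same form, with $D=D_1+D_2$ and
\begin{align*}
L&=\clip(L_1+D_2;L_2,U_2),\\
U&=\clip(U_1+D_2;L_2,U_2).
\end{align*}
Every map in our two lists will be either an original one or one whose parameters are affine on $(B,A)$. Hence the composition of two of them has piecewise affine parameters with at most $\kappa=O(1)$ breakpoints in $(B,A)$.

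Pair consecutive maps in each list, and compute the breakpoints of the $P$ compositions. Evaluate $\mu_q$ at a median of those inside the open bracket, and update the bracket by Lemma~\ref{lem:msg}. This takes $O(P)$ time and leaves at most half of these breakpoints inside. After at most $\lceil\log_2(2\kappa)\rceil$ repetitions, at most $P/2$ remain. At least half of the pairs now have a composition with affine parameters, and we replace each such pair by its composition.

The lists shrink geometrically, so each has at most one map after $O(N)$ work. Then $\mu_q$ has $O(1)$ pieces on $(B,A)$. The value $z_q$ is the first point of $(B,A)$ at which $\mu_q\ge0$, or $A$ if there is none.
\end{proof}
\end{proposition}

\subsection{Splitting into Monotone Pieces}
For $p<N$, consider the problem on $[1,p]$ alone. Let $z^{p,-}$ be its least minimizer when the linear function $t\mapsto\beta_pt$ is added to $l_p$. Let $z^{p,+}$ be its least minimizer when $t\mapsto-\alpha_pt$ is added instead.

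\begin{lemma}\label{lem:local}
For $q\le p<N$, we have $z^{p,-}_q\le z_q\le z^{p,+}_q$. If $z^{p,-}_q\ne z^{p,+}_q$, then $z$ is monotone on $[q,p]$.
\begin{proof}
The two truncated problems replace $\rho_p$ by its upper bound $\beta_p$ and its lower bound $-\alpha_p$, respectively. Since $\mu_q$ is nondecreasing in $\rho_p$, Lemma~\ref{lem:msg} gives the first claim.

Suppose $z_i<z_{i+1}$ for some $i$ with $q\le i<p$. Near $z$, the penalty on this pair is the linear function $\alpha_i(z_{i+1}-z_i)$. The argument of Lemma~\ref{lem:stairs}(a) then shows that the restriction of $z$ to $[1,i]$ is $z^{i,+}$. Apply the first claim to the instance that defines $z^{p,+}$, truncated at $i$. This gives $z^{p,+}_q\le z^{i,+}_q=z_q$.

In the same way, a strict decrease of $z$ within $[q,p]$ gives $z^{p,-}_q\ge z_q$. If $z$ is not monotone on $[q,p]$, both inequalities hold, and the two bounds coincide.
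\end{proof}
\end{lemma}

So looking ahead either determines a coordinate or certifies a monotone piece. We use this in a doubling search \cite{bentley}. Below, $z_1,\ldots,z_s$ are known and pinned, and all queries refer to the remaining instance on $[s+1,N]$.

\begin{enumerate}
\item Set $s=0$.
\item Set $r=1$. WHILE $s+2r<N$ and $z^{s+2r,-}_{s+r}\ne z^{s+2r,+}_{s+r}$, double $r$.\label{t:double}
\item IF $s+2r<N$, set $z_{s+r}$ to the common value of the two bounds. ELSE find it by a query on the whole remaining instance.\label{t:end}
\item For $h=r/2,r/4,\ldots,1$ (no values if $r=1$), pin $z_{s+2h}$ and find $z_{s+h}$ by a query on $[s+1,s+2h-1]$. Then compute the coordinates between $s+h$ and $s+2h$ by isotonic regression.\label{t:fill}
\item Increase $s$ by $r$. IF $s<N$, go to Step~\ref{t:double}.
\end{enumerate}

\begin{theorem}\label{thm:tv}
Under Assumption~\ref{ass:pq}, the least minimizer for Definition~\ref{def:tv} can be found deterministically in $O(N)$ time and space.
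\begin{proof}
The loop condition ensures $s+r\le N$, and Step~\ref{t:end} is correct by Lemma~\ref{lem:local}. For each $h$ in Step~\ref{t:fill}, the two bounds differed when $r$ was equal to $h$. So $z$ is monotone on $[s+h,s+2h]$, in the direction given by its two known end values.

If these values are equal, the piece is constant. If $z_{s+h}<z_{s+2h}$, the penalties are linear on nondecreasing sequences. The interior of the piece is then the least isotonic fit between the two end values for the losses $l_n(t)+(\alpha_{n-1}-\alpha_n)t$, and Theorem~\ref{thm:main} finds it in $O(h)$ time. The decreasing case follows by reversing the indices.

The query lengths in Steps~\ref{t:double} and \ref{t:fill} form geometric series, and the query in Step~\ref{t:end} has length at most $2r$. By Proposition~\ref{prop:tvquery}, we spend $O(r)$ time to advance by $r$ samples.
\end{proof}
\end{theorem}

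\begin{remark}
Infinite weights, which express hard constraints, can be replaced by any number greater than $\sum_n\sup_t|d_n(t)|$. A set that pays such a weight has a larger value of $E_t$ than the empty set. In particular, $\alpha_n=\beta_n=\infty$ forces $z_n=z_{n+1}$. The linear bound therefore also holds when several samples share a covariate and must receive the same value.
\end{remark}

\begin{remark}
If the real roots of polynomials of fixed degree can be found in unit time, Propositions~\ref{prop:query} and \ref{prop:tvquery} hold with polynomials in place of affine functions. Both theorems then cover convex piecewise polynomial losses of fixed degree, including $w_n|z-y_n|^k$ for every fixed integer $k\ge1$.
\end{remark}

\section{Unimodal Regression Has No Linear Time Algorithm}\label{sec:lower}
A fit is \emph{unimodal} if it is nondecreasing up to some index, called a mode, and nondecreasing from there on. Under the square error, the unimodal and isotonic problems both take linear time \cite{stout08}. We show that they differ under the absolute loss. The sorting reductions mentioned in the introduction apply to methods that solve every prefix, whereas the bound below needs only the final answer.

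We use the theorem of Ben-Or \cite{benor}: an algebraic computation tree that decides membership in a subset of $\mathbb{R}^m$ with $C$ connected components has depth at least $c_1\log C-c_2m$, for absolute constants $c_1,c_2>0$. The algorithm of Theorem~\ref{thm:main} lies in this model.

\begin{theorem}\label{thm:lower}
Any algebraic computation tree that finds the minimum of $\sum_n|z_n-y_n|$ over unimodal $z$, or a fit that attains it, has depth $\Omega(N\log N)$.
\begin{proof}
A fit yields its loss in $O(N)$ operations, so we consider the minimum. Let $v=(1/m,2/m,\ldots,1)$, and let $T_k(x)$ be the sum of the $k$ largest entries of $x\in\mathbb{R}^m$. We will decide whether $x$ is a permutation of $v$. We first reject unless $0\le x_i\le1$ for all $i$.

Set $H=3m+2$ and $h_k=H+2T_k(v)$. Form the $N=6m+1$ targets
\begin{align*}
\underbrace{1,\ldots,1}_{m+1},\ x_1,\ldots,x_m,\ 0,0,0,h_1,\ \ldots,\ 0,0,0,h_m.
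\end{align*}
We call the targets $h_k$ spikes. If the fit at a zero adjacent to spike $j$ is at least the fit at that spike, these two samples cost at least $h_j$ together.

Suppose first that the mode is spike $k$. Pairing each later spike with the zero before it shows that the samples after the mode cost at least $\sum_{j>k}h_j$. The fit $0$ attains this.

Among the samples before the mode, assign the sign $\sigma_n=-1$ to the initial ones, the $k$ largest entries of $x$ and the spikes. Assign $\sigma_n=+1$ to the rest. The signs sum to
\begin{align*}
-(m+1)-k+(m-k)+3k-(k-1)=0.
\end{align*}
Their prefix sums are nonpositive. Up to $x_m$, this is due to the $m+1$ initial ones. After $x_m$, it holds because every remaining suffix has a nonnegative sum. Summation by parts gives $\sum_n\sigma_nz_n\ge0$ for nondecreasing $z$. Since $|z_n-y_n|\ge\sigma_n(z_n-y_n)$, these samples cost at least
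\begin{align*}
-\sum_n\sigma_ny_n=m+1-T_m(x)+2T_k(x)+\sum_{j<k}h_j.
\end{align*}
The constant fit equal to the $k$th largest entry of $x$ attains this, and spike $k$ can be fitted exactly. With $Q=m+1-T_m(x)+\sum_jh_j$, the best loss for this mode is
\begin{align*}
Q+2T_k(x)-h_k=Q-H+2\big(T_k(x)-T_k(v)\big).
\end{align*}
This is less than $\sum_jh_j$, because $h_k>3m+1$.

If the mode is not a spike, pair every spike with its adjacent zero on the side of the mode. The pairs are disjoint, so the loss is at least $\sum_jh_j$, and such a mode is not optimal.

Hence the minimum is at least $Q-H$ if and only if $T_k(x)\ge T_k(v)$ for all $k$. We accept if this holds and $\|x\|_2^2=\|v\|_2^2$. Every permutation of $v$ is accepted. Conversely, let $x$ be accepted, and let $\bar x,\bar v$ be the decreasing rearrangements of $x,v$. Then
\begin{align*}
\langle\bar x,\bar v\rangle=\frac1m\sum_{k=1}^mT_k(x)\ge\frac1m\sum_{k=1}^mT_k(v)=\|v\|_2^2,
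\end{align*}
so $\|\bar x-\bar v\|_2^2\le0$. The accepted set thus consists of $m!$ isolated points. The reduction uses $O(m)$ operations, and Ben-Or's theorem gives the bound.
\end{proof}
\end{theorem}

The $O(N\log N)$ algorithm of \cite{stout08} matches this bound.

\section{Conclusion}\label{sec:conc}
We have shown that isotonic regression on a chain takes deterministic linear time under the weighted absolute loss and, more generally, under convex piecewise quadratic losses. Joining groups by the signs of their derivatives finds one stair, and a sweep with adaptive batches extends this to the whole staircase at a constant factor in cost. The same bound holds with total variation penalties, while unimodal $L_1$ regression has complexity $\Theta(N\log N)$. The covering argument of Lemma~\ref{lem:third} depends on the linear order, and our results do not extend to trees as they stand.

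\end{document}
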